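# Approximating a Generalized Gini Index in Stable Marriage Problems: Lower Bounds and a Matching Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert and Spanjaard proved that minimizing a Generalized Gini Index (GGI) over the stable marriages of $n$ men and $n$ women is NP-hard, and gave a 2-approximation. We determine the cost of improving this ratio. Ratio $1+\varepsilon$ can be reached with $n^{O(1/\sqrt\varepsilon)}$ minimum cost stable marriage computations, and with $2^{O(1/\sqrt\varepsilon)}n^{O(1)}$ for the classical Gini weights. Our main result is that, under the Satisfiability Hypothesis, neither square root can be replaced by a smaller power, even when disutilities are ranks. For general weights this remains true if an extra factor $2^{\mathrm{poly}(1/\varepsilon)}$ is allowed. Unconditionally, for $\varepsilon\le10^{-5}$ and $n\ge\varepsilon^{-3}$, the shortest list containing a $(1+\varepsilon)$-optimal stable marriage for every weight vector has worst-case length $n^{\Theta(1/\sqrt\varepsilon)}$. Finally, if agents carry multiplicities written in binary, a ratio below 2 would yield a ratio below 2 for Vertex Cover.

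## 1 Introduction

An instance of the stable marriage problem of Gale and Shapley [1962] may have exponentially many solutions, and much work has gone into choosing a fair one. The sum of the agents' ranks and the worst rank can be minimized in polynomial time [Irving et al., 1987; Gusfield, 1987], as can the gap between the best-off and worst-off agents [Sheng and Yokoi, 2026]. Equalizing the totals of the two sexes is NP-hard [Kato, 1993].

Gilbert and Spanjaard [2018] proposed to minimize a *Generalized Gini Index* [Weymark, 1981], a weighted sum of disutilities in which less satisfied agents receive larger weights. They obtained three results:

- the problem is NP-hard, by a reduction that uses exponentially large weights and specially designed disutilities;
- rounding a linear relaxation gives a 2-approximation;
- with $K$ non-zero weights, an optimum can be found by enumerating at most $(2n^2)^K$ candidates, which do not depend on the values of the weights.

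We ask how far the approximation and the enumeration can be improved. The obstacle is already visible on a small instance.

**Example 1.** Suppose that three exchanges of partners can be performed independently without losing stability. Each moves two men from their 7th to their 9th choice, and two women from their 7th to their 2nd choice. Everyone else has their first choice. With weights $(6,6,5,5,4,4,3,3,2,2,1,1,0,\dots,0)$ we obtain:

| exchanges performed | twelve worst ranks (each entry occurs twice) | GGI |
|:-:|:-:|:-:|
| 0 | $(7,7,7,7,7,7)$ | 294 |
| 1 | $(9,7,7,7,7,2)$ | 308 |
| 2 | $(9,9,7,7,2,2)$ | 308 |
| 3 | $(9,9,9,2,2,2)$ | 294 |

The criterion thus forces an all-or-nothing choice. We show that one instance can hold $\Omega(\log n/\sqrt\varepsilon)$ interacting choices of this kind, of which a $(1+\varepsilon)$-approximation must get almost all right.

This gives two lower bounds. The first concerns running time and assumes the Satisfiability Hypothesis (SH) of Stearns and Hunt [1990]. We use SH because the Exponential Time Hypothesis has recently been refuted, while SH remains open; see MIT Hardness Group [2026]. The second is unconditional and concerns lists of candidates that are chosen before the weights are known. We match the exponent $1/2$ in both bounds by an approximation scheme. To our knowledge, no lower bound on approximation was known for this problem, nor was its NP-hardness for the classical Gini weights.

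The closest earlier work treats GGIs under the name of *ordered norms*. Guessing thresholds to make such a criterion separable is an idea of Aouad and Segev [2019], Byrka et al. [2018] and Chakrabarty and Swamy [2019]. Together with minimum cost stable marriage, their method already leads to a scheme whose exponent is about $1/\varepsilon$. What our scheme adds is the optimal power of $\varepsilon$.

Lists that serve all ordered norms are called *portfolios* by Gupta et al. [2025]. For arbitrary sets of vectors in dimension $N$, they report an upper bound $N^{O(1/\varepsilon)}$ due to Chakrabarty and Swamy. They prove a lower bound $N^{\Omega(1/\log\log N)}$, which holds even for logarithmic ratios. Our bounds close this gap for every small fixed $\varepsilon$.

Section 2 fixes notation and relates stable marriages to orientations of graphs. Section 3 proves the lower bounds on running time, and Section 4 the lower bound on lists. Section 5 gives the scheme. Section 6 relates the factor 2 to Vertex Cover when agents have multiplicities.

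## 2 The GGI Stable Marriage Problem

There are $n$ men and $n$ women, hence $N=2n$ agents. Each agent ranks all members of the other sex strictly. A perfect matching is *stable* if no man and woman both prefer each other to their partners.

A strictly increasing function $d$ assigns a non-negative rational disutility to each rank. We say that *disutilities are ranks* if $d(i)=i$. For a stable marriage $\mathbf x$, let $d_1^\downarrow(\mathbf x)\ge\dots\ge d_N^\downarrow(\mathbf x)$ be the sorted disutilities of the agents.

**Definition 1.** For rational weights $\lambda_1\ge\dots\ge\lambda_N\ge0$,
$$\mathrm{GGI}_\lambda(\mathbf x)=\sum_{k=1}^N\lambda_k\,d_k^\downarrow(\mathbf x).$$
The *classical Gini weights* are $\lambda_k=2(N-k)+1$. We omit the usual factor $N^{-2}$.

> **GGI Stable Marriage (GGISM)**
> *INSTANCE:* The preference lists, the function $d$ and the weights $\lambda$.
> *SOLUTION:* A stable marriage $\mathbf x$.
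> *MEASURE:* $\mathrm{GGI}_\lambda(\mathbf x)$, to be minimized.

A stable marriage is *$(1+\varepsilon)$-optimal* if its value is at most $1+\varepsilon$ times the minimum. An *approximation scheme* finds one, given the instance and $\varepsilon\in(0,1]$. All algorithms are deterministic.

We use two classical facts [Gusfield and Irving, 1989]. First, every stable partner of a man lies, in his list, between his partners in the man-optimal and woman-optimal stable marriages. Second, for arbitrary rational costs on the pairs, a stable marriage of minimum total cost can be found in polynomial time.

All our instances come from the next lemma. The use of fictitious couples to control ranks is taken from Gilbert and Spanjaard [2018].

**Lemma 1.** *Let $G=(V,E)$ be a loopless multigraph. Suppose we are given integers $p_v\ge2$ and $1\le\ell_v<r_v$ for each vertex $v$, and an integer $F\ge\max_v r_v$. Put*
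$$n=F+\sum_{uv\in E}\max(p_u,p_v).$$
*In time polynomial in $n$, one can build preference lists for $n$ men and $n$ women whose stable marriages correspond bijectively to the orientations of $G$. The agents are partitioned as follows.*

1. *For each edge $e$ and endpoint $v$ there is a block of $p_v$ agents. Their partners have rank $r_v$ if $e$ enters $v$, and rank $\ell_v$ otherwise.*
2. *There are $2F$ fictitious agents, who always obtain their first choice.*
3. *The remaining agents, called auxiliary, obtain their first or second choice. There are none if all $p_v$ are equal.*

*Proof.* Create $F$ fictitious couples whose members rank each other first. These couples belong to every stable marriage.

For an edge $e=uv$, create men $a_i$ and women $b_i$, with indices modulo $\max(p_u,p_v)$. The *favourite* of $a_i$ is $b_i$ and his *alternative* is $b_{i+1}$. The favourite of $b_i$ is $a_{i-1}$ and her alternative is $a_i$. The block of $u$ consists of $p_u$ of these men, and the block of $v$ of $p_v$ of these women.

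An agent in a block of a vertex $w$ puts the favourite in position $\ell_w$, the alternative in position $r_w$, and fictitious agents in all other positions before $r_w$. Auxiliary agents put the favourite first and the alternative second. All lists are completed arbitrarily.

For each edge, choose either all pairs $(a_i,b_i)$ or all pairs $(a_i,b_{i+1})$. The resulting marriage is stable. Indeed, a blocking pair contains no fictitious agent, so its two members would have to be each other's favourites, which never happens.

Taking the first option everywhere gives each non-fictitious man his best non-fictitious woman, so it gives the man-optimal marriage. Likewise, the second option everywhere gives the woman-optimal marriage. Hence $a_i$ is matched with $b_i$ or $b_{i+1}$ in every stable marriage. For each edge these pairs form an even cycle, whose only perfect matchings are the two options. We orient $e$ towards $v$ in the first option and towards $u$ in the second. ∎

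**Example 2.** Example 1 arises from two vertices $u,v$ joined by three parallel edges, with $p_u=p_v=2$, $(\ell_u,r_u)=(7,9)$ and $(\ell_v,r_v)=(2,7)$.

## 3 Complexity of Approximating the GGISM Problem

The *size* $s$ of a 3-CNF formula is its number of variables plus its number of clauses. We use SH in the following form [MIT Hardness Group, 2026, Lemma 2.1]: *for no $\delta>0$ can 3-SAT be decided in time $2^{O(s^{1-\delta})}$.*

**Theorem 1.** *The following statements hold even when disutilities are ranks.*

*(a) With the classical Gini weights, GGISM is strongly NP-hard, and it has no fully polynomial approximation scheme unless P = NP. Under SH, it has no approximation scheme running in time $2^{O(\varepsilon^{-1/2+\delta})}n^{O(1)}$, for any $0<\delta<1/2$.*

*(b) Under SH, with weights given in the input as polynomially bounded integers, GGISM has no approximation scheme running in time*
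$$2^{O(\varepsilon^{-c})}\,n^{O(\varepsilon^{-1/2+\delta})},$$
*for any $c\ge1$ and $0<\delta\le1/2$.*

In particular, (b) excludes time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$. The proof passes through an orientation problem, which we then embed in GGISM.

### An orientation problem

In an orientation of a cubic multigraph, call a vertex *mixed* if its indegree is 1 or 2. Every other vertex is a source or a sink. Minimizing the number of mixed vertices is an orientation problem with concave costs, like the minimum entropy orientation problem of Cardinal et al. [2008]. We need a gap version of nearly linear size, which standard gadgets provide.

**Lemma 2.** *There are a constant $\gamma>0$ and a polynomial time algorithm that maps a 3-CNF formula of size $s$ to a cubic graph with $m\le s(\log s)^{O(1)}$ vertices and an integer $\kappa$, such that:*

- *if the formula is satisfiable, some orientation has at most $\kappa$ mixed vertices;*
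- *otherwise, every orientation has at least $\kappa+\gamma m$ mixed vertices.*

*Proof.* The PCP theorem of Dinur [2007] maps the formula in polynomial time to a 3-CNF formula with $s(\log s)^{O(1)}$ clauses. Satisfiability is preserved. In the unsatisfiable case, every assignment violates a constant fraction of the new clauses.

Replace each clause $x_1\vee x_2\vee x_3$ by the not-all-equal constraints $\mathrm{NAE}(x_1,x_2,y)$ and $\mathrm{NAE}(\neg y,x_3,f)$. Here $y$ is new, and $f$ is common to all clauses. Complementing an assignment does not affect such constraints, so $f$ may be assumed false. The two constraints can then be satisfied exactly when the clause is.

Next apply the expander replacement of Papadimitriou and Yannakakis [1991]. Give each variable one copy per occurrence. Impose equalities, written $\mathrm{NAE}(x,x,\neg x')$, along a bounded-degree graph of edge expansion at least 1 on these copies. Resetting the copies to their majority value never increases the number of violated constraints.

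We obtain $n_c\le s(\log s)^{O(1)}$ constraints in which each variable occurs at most $\omega$ times, for a constant $\omega\ge2$. They are all satisfiable if the formula is. Otherwise every assignment violates at least $\gamma_0n_c$ of them, for a constant $\gamma_0>0$.

For each variable $x$, create a cycle of length $2\omega$, with vertices labelled alternately $x$ and $\neg x$. For each constraint, create a triangle with one corner per literal. Join each corner to its own cycle vertex labelled with that literal. Take two copies of this graph, and join each vertex of degree 2 to its twin. The result is cubic and has $m=O(n_c)$ vertices. Put $\kappa=2n_c$.

Suppose that an assignment satisfies all constraints. In the first copy, colour each cycle vertex by the value of its label. In each triangle, choose two corners whose literals have different values, and colour each oppositely to its cycle neighbour. Use the complementary colours in the second copy. Adjacent coloured vertices have different colours, so one colour class can be made sources and the other sinks. Only the $2n_c$ uncoloured corners can be mixed.

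Conversely, two adjacent vertices that are not mixed are a source and a sink. Hence every triangle contains a mixed vertex. Consider an orientation with $2n_c+t$ mixed vertices. In the first copy, call a variable cycle *bad* if it contains a mixed vertex, and a triangle *bad* if it contains at least two. At most $t$ cycles and triangles are bad.

On every other cycle, sources and sinks alternate, and we declare true the literal that labels the sources. The remaining variables are set arbitrarily. If neither the triangle of a constraint nor the cycles of its variables are bad, the triangle contains a source and a sink, and their literals have different values. So at most $\omega t$ constraints are violated. In the unsatisfiable case, $t\ge\gamma_0n_c/\omega=\Omega(m)$. ∎

### Ranks and weights of the GGI

Let $G$ be a loopless cubic multigraph with $m$ vertices. Fix integers $A\ge6$, $q\ge1$ and $p\ge2$, and put
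$$Q=Aq,\qquad H=\lceil m/q\rceil .$$
Name the vertices by the first $m$ pairs $(h,i)$ with $0\le h<H$ and $0\le i<q$, in lexicographic order. For $v=(h,i)$, define
$$p_v=4^hp,\qquad \mu_v=2Q-6i-3,\qquad \Delta_v=2^{H-h}\left\lceil Q^3/\mu_v\right\rceil,$$
$$\ell_v=2+\sum_{u\text{ after }v}\Delta_u,\qquad r_v=\ell_v+\Delta_v .$$
We have $Q<\mu_v<2Q$, and therefore
$$r_v\le 2+qQ^2\sum_{h'=h}^{H-1}2^{H-h'}\le 2^{H-h+1}qQ^2. \tag{1}$$
We apply Lemma 1 with these parameters and take $d(i)=i$. We use two versions of the instance.

**The general instance.** Take $p=2$ and $F=2^{H+1}qQ^2$. Since $m\le Hq\le2^Hq$,
$$n\le 2^{H+1}qQ^2+m4^H\le 2\cdot8^HqQ^2. \tag{2}$$
The weights depend on a *bias* $z\in\{-1,0,1\}^V$. For each vertex $v=(h,i)$ in order, the vector $\lambda^z$ contains three runs of $p_v$ equal weights, with values
$$2^{-h}p\,(\mu_v+z_v+2),\qquad 2^{-h}p\,(\mu_v+z_v),\qquad 2^{-h}p\,(\mu_v+z_v-2).$$
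All later weights are zero. When $h$ increases by one, blocks become four times larger while weights and rank differences are halved. All vertices thus have about the same influence.

The weights are non-increasing. Those of $v$ lie between $2^{-h}p(\mu_v-3)$ and $2^{-h}p(\mu_v+3)$, and $\mu_v$ drops by 6 when $i$ increases. Moreover, all weights with a given $h$ lie between $2^{-h}pQ$ and $2^{-h+1}pQ$. After multiplication by $2^H$, the weights are integers not exceeding $n$.

The sums of the three runs of $v$ are
$$2^hp^2(\mu_v+z_v+2),\qquad 2^hp^2(\mu_v+z_v),\qquad 2^hp^2(\mu_v+z_v-2). \tag{3}$$

**The Gini instance.** Take $q=m$, so that $H=1$. Take also $z=0$, $p=16qQ$ and $F=(Q-3m)p/2$. Then $F\ge4qQ^2$, which suffices by (1). There are $N=Qp$ agents, none of them auxiliary.

We use the classical Gini weights. Their sum over positions $bp+1,\dots,(b+1)p$ is $p^2(2Q-2b-1)$. For $b=3i,\ 3i+1,\ 3i+2$, these sums are again given by (3).

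In both versions, let $k_v$ be the indegree of $v$ in the orientation associated with a stable marriage $\mathbf x$. Let $\chi_v=1$ if $v$ is mixed and $\chi_v=0$ otherwise. Define
$$\Phi_z(\mathbf x)=\sum_{v\in V}(z_vk_v+2\chi_v).$$

**Lemma 3.** *In both instances, if $\varepsilon\le Q^{-2}$, every $(1+\varepsilon)$-optimal stable marriage $\mathbf x$ satisfies*
$$\Phi_z(\mathbf x)\le\min\Phi_z+93\,m/A .$$

*Proof.* If $u$ comes after $v$, then $r_u\le\ell_v$. Agents outside the blocks have disutility at most 2, and every $\ell_v$ is at least 2. We may therefore sort the disutilities so that the three blocks of $v$ occupy the three runs of $v$. The first $k_v$ of these runs have disutility $\ell_v+\Delta_v$, and the others have disutility $\ell_v$.

By (3), the first $k_v$ runs have total weight $2^hp^2\bigl(k_v(\mu_v+z_v)+2\chi_v\bigr)$. Agents outside the blocks contribute nothing in the general instance. In the Gini instance they contribute a constant, which is at most $N^2$. Put
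$$U=2^{H-1}p^2Q^2,\qquad \beta_v=2\left\lceil Q^3/\mu_v\right\rceil/Q^2 .$$
Then, for some $C$ independent of $\mathbf x$,
$$\mathrm{GGI}(\mathbf x)=C+U\sum_v\beta_v\,(\mu_vk_v+z_vk_v+2\chi_v).$$
From $Q<\mu_v<2Q$ and $2Q-\mu_v\le6q$, we get
$$0\le\beta_v\mu_v-2Q\le\frac4Q,\qquad 0\le\beta_v-1\le\frac{6q}{Q}+\frac2{Q^2}\le\frac7A .$$
Every orientation has $\sum_vk_v=3m/2$, and $|z_vk_v+2\chi_v|\le4$ for every $v$. Hence
$$\left|\frac{\mathrm{GGI}(\mathbf x)-C}{U}-3mQ-\Phi_z(\mathbf x)\right|\le\frac{6m}{Q}+\frac{28m}{A}\le\frac{34m}{A}. \tag{4}$$

We next bound the value itself. The runs of $v$ have total weight at most $6Q\,2^hp^2$. By (1), they contribute at most $24qQU$. In the Gini instance $N^2=U$. So in both cases, every stable marriage has value at most $25qQmU$.

The value of a $(1+\varepsilon)$-optimal marriage thus exceeds the value of a minimizer of $\Phi_z$ by at most $25\varepsilon qQmU\le25mU/A$. Applying (4) to both marriages gives the claim, since $25+2\cdot34=93$. ∎

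### Proof of Theorem 1

Apply Lemma 2 to a formula of size $s$. Fix a constant $A\ge6$ with $93/A<2\gamma$, and take $z=0$ and $\varepsilon=(Aq)^{-2}$. Then $\Phi_0$ is twice the number of mixed vertices. By Lemma 3, the formula is satisfiable if and only if a $(1+\varepsilon)$-optimal marriage has fewer than $\kappa+\gamma m$ mixed vertices. Any such marriage therefore decides the formula.

(a) Use the Gini instance. It has $n=8A^2m^3$ and $1/\varepsilon=A^2m^2$, and all its numbers are polynomially bounded. This proves the first two claims. A scheme with the stated running time would decide the formula in time $2^{O(m^{1-2\delta})}s^{O(1)}$. As $m\le s(\log s)^{O(1)}$, this contradicts SH.

(b) Use the general instance with $q=\lceil m^{1/(4c)}\rceil$. By (2), $\log n=O(m/q)$. The time needed to build the instance and run the scheme has logarithm
$$O\!\left(q^{2c}+q^{1-2\delta}\,\frac mq\right)=O\!\left(m^{1/2}+m^{1-\delta/(2c)}\right).$$
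This again contradicts SH. ∎

## 4 Enumerating Near-Optimal Stable Marriages

Fix the preference lists and the disutility function. An *$\varepsilon$-list* is a set of stable marriages that contains a $(1+\varepsilon)$-optimal one for every weight vector. Any method that enumerates candidates without looking at the weights, and guarantees ratio $1+\varepsilon$, must produce an $\varepsilon$-list. The next bound needs no complexity assumption.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $0<\varepsilon\le10^{-5}$ and $n\ge\varepsilon^{-3}$, there is an instance with $n$ men and $n$ women, in which disutilities are ranks, such that every $\varepsilon$-list has at least $n^{c_0/\sqrt\varepsilon}$ members.*

*Proof.* Put
$$A=124,\qquad q=2\left\lfloor\frac1{248\sqrt\varepsilon}\right\rfloor,\qquad H=\left\lfloor\frac{\log_2n}{6}\right\rfloor,\qquad m=Hq .$$
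Then $Q\le\varepsilon^{-1/2}$ and $m=\Omega(\log n/\sqrt\varepsilon)$. Let $G$ consist of $m/2$ disjoint pairs $u_j,v_j$, each joined by three parallel edges, and build the general instance.

We have $8^H\le\sqrt n$ and $qQ^2\le\sqrt n/124$. By (2), the instance has at most $n$ men. We reach exactly $n$ by increasing $F$, which does not affect Lemma 3. The preference lists do not depend on the bias.

For $\sigma\in\{-1,1\}^{m/2}$, define the bias by $z_{u_j}=-\sigma_j$ and $z_{v_j}=\sigma_j$. If $k$ edges of pair $j$ enter its endpoint of bias $+1$, the pair contributes $-3,\ 3,\ 5,\ 3$ to $\Phi_z$ for $k=0,1,2,3$ respectively. By Lemma 3, a marriage that is $(1+\varepsilon)$-optimal for $\lambda^z$ has $k\neq0$ on at most
$$\frac{93m}{6A}=\frac m8$$
pairs.

For a stable marriage $\mathbf x$, let $\tau_j(\mathbf x)=1$ if all three edges of pair $j$ enter $u_j$, and $\tau_j(\mathbf x)=-1$ otherwise. Whenever $k=0$ on pair $j$, we have $\tau_j(\mathbf x)=\sigma_j$. So $\mathbf x$ can serve only those $\sigma$ that differ from $\tau(\mathbf x)$ in at most a quarter of the $m/2$ coordinates. By Hoeffding's inequality, they form a fraction at most $e^{-m/16}$ of all sign vectors. An $\varepsilon$-list therefore has at least $e^{m/16}$ members. ∎

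## 5 A Matching Approximation Scheme

We now show that the exponent $1/2$ in Theorems 1 and 2 is attained.

Call a function $L$ on $[0,\infty)$ a *curve* if it is concave and non-decreasing, with $L(0)=0$. For a stable marriage $\mathbf x$, let $L_{\mathbf x}(k)$ be the sum of its $k$ largest disutilities. Interpolated linearly, and kept constant after $N$, this is a curve. With $\lambda_{N+1}=0$ and $\nu_k=\lambda_k-\lambda_{k+1}\ge0$, we have
$$\mathrm{GGI}_\lambda(\mathbf x)=\sum_{k=1}^N\nu_kL_{\mathbf x}(k).$$

The scheme guesses the curve of an optimal marriage. The number of guesses is controlled by the next lemma. It is a classical entropy bound [Dudley, 1974; Bronshtein, 1976]. We need an explicit family, so we include a proof, in the multilevel style of Birman and Solomjak [1967].

**Lemma 4.** *For each integer $t\ge0$, one can list in time $2^{O(2^t)}$ a family of piecewise linear functions on $[0,1]$ with the following property. For every concave, non-decreasing, 1-Lipschitz function $f$ with $f(0)=0$, some member $g$ satisfies $g\le f\le g+5\cdot4^{-t}$.*

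*Proof.* Let $f_j$ interpolate $f$ linearly at the multiples of $2^{-j}$. Then $0\le f-f_{2t}\le4^{-t}$.

The difference $f_{j+1}-f_j$ consists of one triangular bump on each of the $2^j$ dyadic intervals. The height of a bump is $2^{-j}/4$ times the drop in the average slope of $f$ between the two halves of its interval. These heights are non-negative and sum to at most $2^{-j}$.

Round the slope $f(1)$ of $f_0$ down to a multiple of $4^{-t}$. For $0\le j<2t$, put $r=|j-t|$, and round the heights at level $j$ down to multiples of $4^{-t}/(1+r)^2$. Let $g$ be the sum of the rounded terms. Since $\sum_j(1+|j-t|)^{-2}<3$, we have $0\le f-g\le5\cdot4^{-t}$.

Level $j$ is described by $a=2^j$ non-negative integers whose sum is at most $b=2^{2t-j}(1+r)^2$. The number of possibilities is
$$\binom{a+b}{a}\le\min\left\{\bigl(e(1+b/a)\bigr)^a,\ \bigl(e(1+a/b)\bigr)^b\right\}.$$
Use the first bound when $j\le t$ and the second when $j>t$. In both cases the logarithm is $O\bigl(2^{t-r}(1+r)^3\bigr)$. The sum over $j$ is $O(2^t)$, and we list all these descriptions. ∎

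Write $h(k)=\lfloor\log_2k\rfloor$ and $J=h(N)$.

**Lemma 5.** *Let $\eta_0,\dots,\eta_J\in(0,1]$ and $S=\sum_h\eta_h^{-1/2}$. In time $2^{O(S)}N^{O(1)}$, one can list a family $\mathcal B$ of $2^{O(S)}$ rational vectors such that, for every curve $L$ with $L(1)=1$, some $B\in\mathcal B$ satisfies*
$$L(k)\le B(k)\le(1+\eta_{h(k)})L(k)\qquad(1\le k\le N).$$

*Proof.* Let $R_h$ be the power of two with $R_h/2\le L(2^h)<R_h$. Then $R_0=2$. Since $L(k)\le L(2k)\le2L(k)$, we have $R_{h+1}\in\{R_h,2R_h\}$.

For each $h$, take the least $t$ with $12\cdot4^{-t}\le\eta_h$. To the right of $2^h$, the slope of $L$ is at most $L(2^h)/2^h$. Hence Lemma 4 applies to
$$f(y)=\frac{L(2^h(1+y))-L(2^h)}{R_h}$$
and provides a function $g$. Let $\alpha$ be $L(2^h)/R_h$, rounded up to a multiple of $4^{-t}$. For $k=2^h(1+y)$ with $0\le y<1$, put
$$B(k)=R_h\bigl(\alpha+g(y)+5\cdot4^{-t}\bigr).$$
Then $0\le B(k)-L(k)\le6R_h4^{-t}\le\eta_hL(k)$. For each $h$, there are $2^{O(\eta_h^{-1/2})}$ choices of $R_h$, $\alpha$ and $g$, given the previous ones. ∎

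It remains to turn a guessed curve into a stable marriage. For a real threshold $\theta$, let
$$T_{\mathbf x}(\theta)=\sum_{k=1}^N\bigl(d_k^\downarrow(\mathbf x)-\theta\bigr)^+=\max_{0\le j\le N}\bigl(L_{\mathbf x}(j)-j\theta\bigr). \tag{5}$$
Thus $L_{\mathbf x}(k)\le k\theta+T_{\mathbf x}(\theta)$, which is the inequality behind the linearization of Ogryczak and Śliwiński [2003]. For fixed $\theta$, the quantity $T_{\mathbf x}(\theta)$ is a sum of costs of matched pairs.

The algorithm takes accuracies $1\ge\varepsilon_0\ge\dots\ge\varepsilon_J=\varepsilon_{J+1}>0$.

**Threshold Algorithm**

1. List the family $\mathcal B$ of Lemma 5 for $\eta_h=\varepsilon_{h+1}/2$, and set $B(0)=0$ for each member.
2. For each $B\in\mathcal B$ and each $D\in\{d(1),\dots,d(n)\}$:
   - for $k=1,\dots,N$, compute the least concave majorant of $D\cdot B$ on $\{\lfloor k/2\rfloor,\dots,N\}$, and let $\theta_k$ be its slope between $k-1$ and $k$;
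   - compute a stable marriage minimizing $\sum_k\nu_kT_{\mathbf x}(\theta_k)$.
3. Return the computed marriage of least GGI value.

**Lemma 6.** *For every stable marriage $\mathbf x^*$, the returned marriage has value at most*
$$\sum_k\nu_k\,(1+\varepsilon_{h(k)})\,L_{\mathbf x^*}(k).$$

*Proof.* Write $L=L_{\mathbf x^*}$. Consider the iteration in which $D=L(1)$ and $B$ is the vector given by Lemma 5 for $L/D$. If $D=0$, then $L=0$ and any $B$ will do.

Fix $k$, and put $k'=\lfloor k/2\rfloor$ and $\eta=\varepsilon_{h(k)}/2$. Every positive integer $j\ge k'$ has $h(j)+1\ge h(k)$. Therefore
$$L\le D\cdot B\le(1+\eta)L\quad\text{on }\{k',\dots,N\}.$$
Since $(1+\eta)L$ is concave, the least concave majorant satisfies the same bounds.

Let $\psi$ be the line of slope $\theta_k$ that touches this majorant at $k$, and put $E=L-\psi$. Then $E$ is concave, $E\le0$ on $\{k',\dots,N\}$, and $E(k)\ge-\eta L(k)$. For $0\le j<k'$, concavity and $k'-j\le k-k'$ give
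$$E(j)\le E(k')+\frac{k'-j}{k-k'}\bigl(E(k')-E(k)\bigr)\le\eta L(k).$$
By (5),
$$k\theta_k+T_{\mathbf x^*}(\theta_k)=\psi(k)+\max_jE(j)\le(1+2\eta)L(k).$$
The marriage $\mathbf x$ computed in this iteration satisfies
$$\mathrm{GGI}_\lambda(\mathbf x)\le\sum_k\nu_k\bigl(k\theta_k+T_{\mathbf x}(\theta_k)\bigr)\le\sum_k\nu_k\bigl(k\theta_k+T_{\mathbf x^*}(\theta_k)\bigr).$$
The last two displays prove the lemma. ∎

**Theorem 3.** *Let $d$ be any disutility function, let $|I|$ denote the input length, and let $0<\varepsilon\le1$.*

*(a) A $(1+\varepsilon)$-optimal stable marriage can be found in time $n^{O(1/\sqrt\varepsilon)}|I|^{O(1)}$.*

*(b) For the classical Gini weights, it can be found in time $2^{O(1/\sqrt\varepsilon)}|I|^{O(1)}$.*

*(c) An $\varepsilon$-list with $n^{O(1/\sqrt\varepsilon)}$ members can be computed in time $n^{O(1/\sqrt\varepsilon)}|I|^{O(1)}$.*

*Proof.* (a) Take $\varepsilon_h=\varepsilon$ for all $h$. Then $S=O(\log N/\sqrt\varepsilon)$, and Lemma 6 gives the ratio.

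(b) Take $\varepsilon_h=\min\{1,\ 2^{\lfloor(J-h)/2\rfloor}\varepsilon/14\}$ for $h\le J$. Then $S=O(\log N+1/\sqrt\varepsilon)$, which gives the running time.

Let $L$ be the curve of an optimal marriage. Here $1\le\nu_k\le2$, and $L(k)\ge kL(N)/N$ by concavity. So the optimum is at least $NL(N)/2$. By Lemma 6, the returned value exceeds the optimum by at most
$$2L(N)\sum_{h=0}^J2^h\varepsilon_h\le\frac{\varepsilon}{7}\,NL(N)\sum_{r\ge0}2^{-r/2}\le\frac{\varepsilon\,NL(N)}2 .$$

(c) We may assume $\lambda_1=1$. The cumulative weights $\Lambda(k)=\lambda_1+\dots+\lambda_k$ define a curve. With $d^\downarrow_{N+1}=0$,
$$\mathrm{GGI}_\lambda(\mathbf x)=\sum_k\Lambda(k)\bigl(d_k^\downarrow(\mathbf x)-d_{k+1}^\downarrow(\mathbf x)\bigr). \tag{6}$$
Apply Lemma 5 with $\eta_h=\varepsilon/3$. For each $B\in\mathcal B$, with $B(0)=0$, take its least concave non-decreasing majorant $\Lambda'$ on $\{0,\dots,N\}$. The increments of $\Lambda'$ form a weight vector. Run (a) on it with accuracy $\varepsilon/3$, and put the result in the list.

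For every $\lambda$, one of these majorants satisfies $\Lambda\le\Lambda'\le(1+\varepsilon/3)\Lambda$. By (6), the corresponding marriage is within a factor $(1+\varepsilon/3)^2\le1+\varepsilon$ of the optimum for $\lambda$. ∎

**Remark 1.** The size bound in (c) holds for any finite set of non-negative vectors in dimension $N\ge2$. Let $D$ be the smallest of their largest entries; the case $D=0$ is trivial. Discard the vectors whose largest entry exceeds $ND$, since their curves lie above that of a vector attaining $D$. Group the others by their largest entry, up to a factor $1+\varepsilon/3$, and by the member of $\mathcal B$ that approximates their normalized curve with accuracy $\varepsilon/3$. Curves in one group agree within a factor $(1+\varepsilon/3)^2$, so one vector per group suffices. In the range of Theorem 2, the worst-case size of a $(1+\varepsilon)$-approximate portfolio for ordered norms is thus $N^{\Theta(1/\sqrt\varepsilon)}$.

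## 6 The GGI Stable Marriage Problem with Multiplicities

The scheme makes one guess for each doubling of the population. Rounding makes no guesses, and this matters when each agent stands for a large group.

In the problem *with multiplicities*, each agent $a$ has a positive integer $\pi_a$, written in binary, and its disutility is counted $\pi_a$ times in the GGI. Stability is defined as before. The weights are specified by listing the pairs $(k,\nu_k)$ with $\nu_k>0$.

**Theorem 4.** *GGISM with multiplicities has a polynomial time 2-approximation. For every constant $\rho<2$, a polynomial time $\rho$-approximation for it would give a polynomial time approximation for Vertex Cover with a constant ratio below 2.*

Approximating Vertex Cover within a constant ratio below 2 is NP-hard under the Unique Games Conjecture [Khot and Regev, 2008]. A recent preprint [OpenAI, 2026] removes this assumption. Granting either, the ratio 2 of Gilbert and Spanjaard is optimal with multiplicities unless P = NP.

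*Proof.* For a vector $\hat{\mathbf d}$ of disutilities, the sum of the $k$ largest entries, counted with multiplicity, is
$$\min_\theta\Bigl(k\theta+\sum_a\pi_a(\hat d_a-\theta)^+\Bigr).$$
The relaxation of Gilbert and Spanjaard [2018] therefore remains a linear program of polynomial size. Their Lemma 2 rounds any feasible solution to a stable marriage whose disutilities are at most $2\hat{\mathbf d}$ componentwise. The criterion is monotone and homogeneous, so the ratio is 2.

For the second claim, let $G$ be a simple graph on $\{1,\dots,m\}$ without isolated vertices. Fix $0<\eta\le1$ with $\rho(1+\eta)<2$, and put $M=\lceil5m^2/\eta\rceil$.

Apply Lemma 1 with $p_v=2$, $\ell_v=1$, $r_v=m+2-v$ and $F=m+1$. Set $d(1)=0$ and $d(r_v)=M^{-v}$, and extend $d$ increasingly. Agents in the blocks of $v$ have multiplicity $M^{2v}$, and fictitious agents have multiplicity 1. The criterion is
$$\mathrm{GGI}(\mathbf x)=\sum_{v=1}^mM^{-v}L_{\mathbf x}(M^{2v}).$$
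All these numbers have polynomial length.

Let $W$ be the set of vertices with positive indegree in the orientation of $\mathbf x$. If $v\in W$, at least $M^{2v}$ entries equal $M^{-v}$, so the term of $v$ is at least 1.

For an upper bound on this term, note that the blocks of the vertices $u<v$ have total disutility at most
$$\sum_{u<v}2mM^u\le4mM^{v-1}.$$
Every other entry is at most $M^{-v}$, and at most $M^{-v-1}$ if $v\notin W$. Hence the term of $v$ is at most $1+4m/M$ if $v\in W$, and at most $(1+4m)/M$ otherwise. Summing over $v$ gives
$$|W|\le\mathrm{GGI}(\mathbf x)\le|W|+\eta .$$

The set $W$ is a vertex cover. Conversely, given any vertex cover, we can orient every edge towards it. If the minimum cover has size $\tau\ge1$, a $\rho$-approximate marriage therefore yields a cover of size at most $\rho(\tau+\eta)\le\rho(1+\eta)\tau$. ∎

## 7 Conclusion

The ratio 2 for GGISM can be lowered to $1+\varepsilon$ at a cost exponential in $1/\sqrt\varepsilon$. Under SH no smaller power of $1/\varepsilon$ suffices, even for the classical Gini weights applied to ranks. For lists chosen before the weights are known, the bound $n^{\Theta(1/\sqrt\varepsilon)}$ is unconditional when $\varepsilon\le10^{-5}$ and $n\ge\varepsilon^{-3}$. With multiplicities in binary, improving on 2 is at least as hard as doing so for Vertex Cover. We have not tried to optimize the constants.

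For general weights, Theorem 1 excludes time $f(\varepsilon)\,n^{O(1)}$ only when $f(\varepsilon)\le2^{\mathrm{poly}(1/\varepsilon)}$. Whether a scheme exists with a faster growing $f$ remains open.
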